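\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nc}[1]{\|#1\|_{\mathcal{C}}}

\begin{document}

\title{\Large\bf A Bode Integral Law for the Recovery Deadline of Linear Cyber-Physical Systems with Symmetric Convex Safety Sets under Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyber resilient architectures evict an intruder from the controller within a time $T$ and rely on the plant to stay safe until then. Existing analyses certify particular values of $T$, but do not say which values the best controller could tolerate. We answer this question, up to constant factors, for controllable linear plants with symmetric convex safety sets, when $T$ times the sum of the moduli of the poles is at most one. The answer is a single rate $\beta$: twice the sum of the unstable poles, plus a Bode integral of the plant gain measured in the norm of the safety set. With one actuator, an explicit linear feedback and quadratic barrier guarantee safety if $\beta T<0.386$ and attacks are sufficiently far apart, while no policy does if $\beta T>42$. These constants do not depend on the order of the plant or the number of safety constraints. The critical value of $\beta T$ tends to $\pi^2/4$ when the sum of the pole moduli and the frequencies carrying the integral become small relative to $\beta$. With other constants, the bounds extend to closely spaced attacks, damage budgets, several actuators, and bounded nonlinearities in the input channel.
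\end{abstract}

\section{Introduction}\label{sec:intro}

An adversary who compromises the controller of a cyber-physical system (CPS) can use the actuators to damage the plant. Cyber resilient architectures (CRAs) such as BFT++ \cite{bft} and restart-based designs \cite{fired,abdi} accept that intrusions will happen, and restore a clean controller within a bounded time $T$. They are safe only if the plant can absorb $T$ seconds of hostile input and still be brought back.

Niu, Al Maruf, Clark, Mertoguno and Poovendran \cite{niu} placed these architectures in one framework, and gave barrier conditions under which a policy meets a safety constraint or a damage budget. Their model contains the maximum disruption that the plant tolerates as a parameter, which is not computed. Their conditions are sufficient only. When synthesis fails, the designer cannot tell whether the architecture is too slow or the certificate too weak.

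In this paper, we study the \emph{recovery deadline}: the longest takeover that any policy can tolerate for a given plant and safety set. We consider controllable linear plants, possibly with a bounded nonlinearity in the input channel, and symmetric convex safety sets. Let $\lambda_j$ be the poles and $\sigma=\sum_j|\lambda_j|$. Let $\gamma$ be the gain from input to state, measured in the norm whose unit ball is the safety set. Our results are stated in terms of
\begin{equation}\label{eq:beta}
\beta=2\sum_j(\re\lambda_j)^+ +\I,\qquad \I=\frac1{2\pi}\int_{\R}\log\bigl(1+\gamma(i\omega)^2\bigr)\,d\omega .
\end{equation}
We list the contributions for a linear plant with one actuator.
\begin{itemize}
\item If $\beta T<2\log2-1$, an explicit linear feedback with a quadratic barrier is safe against attacks that are sufficiently far apart (Theorem~\ref{thm:suff}).
\item If $\sigma T\le1$ and $\beta T>42$, every policy is defeated by a single attack (Theorem~\ref{thm:nec}). This is the main result. It implies that, when $\sigma T\le 1$, linear feedback and quadratic barriers lose at most a factor $110$ in $T$ against arbitrary policies, in every dimension.
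\item If $(\sigma+\I)T$ is below an absolute constant, a gap of $2T$ between attacks suffices (Theorem~\ref{thm:rep}). When $\sigma T$ is small, a budget $D$ on the integrated excursion is worth, up to constants, an enlargement of the safety set by the factor $1+D/T$ (Corollary~\ref{cor:budget}).
\item If $\sigma/\beta\to0$ and $\I$ concentrates at frequencies $o(\beta)$, the deadline is asymptotic to $\pi^2/(4\beta)$ (Theorem~\ref{thm:limit}).
\end{itemize}
The first three results extend to several actuators and to the nonlinear case, with constants that remain independent of the state dimension. The hypothesis $\sigma T\le1$ expresses the premise of CRAs that recovery is faster than the plant's own dynamics. We show that it cannot be dropped. The constants $42$ and $110$ are not optimized.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:frame} develops the frequency-domain tools used for the proofs in Section~\ref{sec:analysis}. Section~\ref{sec:cases} gives examples, and Section~\ref{sec:conc} concludes.

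\section{Related Work}\label{sec:related}

The simplex architecture \cite{sha} and restart-based defenses \cite{abdi,romagnoli} are analyzed with invariant sets and reachability. For example, \cite{romagnoli} fixes a linear feedback and inscribes an invariant ellipsoid of maximum volume in the safety set. The barrier approach of \cite{niu} was extended to higher relative degree and more architectures in \cite{maruf}. These works give sufficient conditions and do not bound their conservatism. An inscribed ellipsoid can miss a symmetric convex set in $\R^n$ by a factor $\sqrt n$, so one might expect the conservatism to grow with the order of the plant.

Impossibility results exist for other attack models. In \cite{trodden}, attacker and defender act simultaneously with fixed shares of the input, and the dominant eigenvalue gives a condition under which state constraints must fail. Permanent loss of some actuators is treated in \cite{bouvier}. Denial-of-service models \cite{dos} interrupt communication without handing the input to the adversary.

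The sum of the unstable poles appears in Bode's sensitivity integral \cite{fl} and in data-rate theorems \cite{nair}. For one input and one constrained output, Kalman's return difference identity \cite{kalman} identifies $\beta$ with the optimal linear-quadratic cost of an input impulse. To our knowledge, it has not been shown that such an integral governs hard amplitude constraints under takeover, for general symmetric convex sets and nonlinear policies.

Several of our tools are classical. We use outer functions and logarithmic integrals \cite{garnett,koosis}, and the usual passage from Gramians to a static gain \cite{boyd}. Integration over a circle tangent to the imaginary axis is Newman's device for M\"untz polynomials \cite{newman}. Lemma~\ref{lem:logan} is a concentration inequality of the kind studied by Donoho and Logan \cite{dl}. The error integrator in Theorem~\ref{thm:rep} is borrowed from sigma-delta modulation.

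\section{System Model and Problem Formulation}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $s^+=\max\{s,0\}$, and $\hat\phi$ for the Laplace transform of $\phi$. Logarithms are natural.

The plant has state $x_t\in\R^n$ and actuator signal $u_t\in\mathcal U\subset\R^m$, and obeys
\begin{equation}\label{eq:plant}
\dot x_t=Ax_t+Bv_t,\qquad v_t=f(x_t)+g(x_t)u_t\in\R^m ,
\end{equation}
with $f$ and $g$ continuous. The safety set is $\C\subset\R^n$.

\begin{assumption}\label{as}
The pair $(A,B)$ is controllable. There is $\kappa\ge1$ such that, for every $x$, the set $f(x)+g(x)\mathcal U$ contains $\{|v|\le1\}$ and is contained in $\{|v|\le\kappa\}$. The set $\C$ is compact, convex and symmetric about the origin, with nonempty interior.
\end{assumption}

Assumption~\ref{as} is in force throughout. It makes $g(x)$ invertible, so we treat $v$ as the decision variable. We call $m=\kappa=1$ the \emph{basic case}. This is a linear plant with $|v|\le1$. A linear plant with $\mathcal U=[-1,1]^m$ has $\kappa=\sqrt m$. The pendulum $\ddot\vartheta=\sin\vartheta+2u$ with $|u|\le1$ has $\kappa=3$ and nilpotent $A$.

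The adversary chooses the input on intervals of length at most $T$, separated by gaps of length at least $\tau$. It may start at any time $t\geq0$ and may stop attacking for good. In the notation of \cite{niu}, $T=N\delta$. As in Theorem~1 of that paper, time is continuous and the input is arbitrary during corruption, restoration and reboot. A \emph{policy} selects, at time $0$ and at each restoration, an admissible input signal to be applied until the next intrusion. The selection may depend on the entire past. State feedback is a special case.

An \emph{attack cycle} runs from one intrusion to the next, or to infinity if there is no next one. Its cost is $\int(\nc{x_t}-1)^+dt$, where $\nc{\cdot}$ is the norm with unit ball $\C$. This is the deviation cost of \cite{niu} for $h(x)=1-\nc{x}$.

\begin{definition}
The pair $(T,\tau)$ is \emph{tolerable with budget $D$} if some initial state and policy keep the cost of every attack cycle at most $D$. The time $T$ is \emph{tolerable} if this holds with $D=0$ for some $\tau$, so that $x_t\in\C$ at all times. The \emph{recovery deadline} $T^*$ is the supremum of the tolerable times.
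\end{definition}

\begin{problem}
Determine $T^*$ from the plant and the safety set, and construct a policy that comes close to it.
\end{problem}

\section{A Frequency-Domain Framework}\label{sec:frame}

In this section, we define the gain in \eqref{eq:beta}. We then build filters that move information about it between the imaginary axis and two circles tangent to that axis.

\subsection{The Gain Relative to the Safety Set}

Let $\C^\circ=\{c\in\R^n:|c^\top x|\le1\text{ for all }x\in\C\}$. For a complex matrix $M$ with $n$ rows, put $\nc{M}=\sup_{c\in\C^\circ}|c^\top M|$. This agrees with the norm above on real vectors. Define
\[
G(z)=(zI-A)^{-1}B,\qquad \gamma(z)=\nc{G(z)} .
\]
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, let $\sigma=\sum_j|\lambda_j|$, and define $\I=\I(\C)$ and $\beta$ by \eqref{eq:beta}. Then $0<\I<\infty$ and $\beta\le2\sigma+\I$. Bernoulli's inequality gives
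\begin{equation}\label{eq:scale}
\I(\C)\le\I(\C/\alpha)\le\alpha^2\I(\C),\qquad\alpha\ge1 .
\end{equation}

\subsection{Filters on Tangent Circles}

We use the reciprocal frequency $w=1/z$ throughout. Both $d(w)=\det(I-wA)$ and $N(w)=d(w)G(1/w)$ are polynomial. Set
\[
\ell(w)=\log\max\{1,\gamma(1/w)\},\qquad U(w)=\log\max\{|d(w)|,\nc{N(w)}\}=\log|d(w)|+\ell(w).
\]
The Poisson integral over the line $\re w=a$ is denoted by
\[
P_a[\phi](w)=\frac1\pi\int_\R\frac{|\re w-a|}{|w-a-iy|^2}\,\phi(a+iy)\,dy .
\]
For $b>0$ we put $\Pi(a,b)=P_a[U](a+b)=P_a[U](a-b)$.

\begin{lemma}\label{lem:poisson}
For real $a,a'$ and $b>0$:
\begin{enumerate}
\item[(i)] $U\le P_a[U]$ on both sides of the line $\re w=a$;
\item[(ii)] $\Pi(a',b)\le\Pi(a,b+|a-a'|)$;
\item[(iii)] $P_a[\log|d|](a+b)\le\sigma(|a|+b)$, and $P_a[\log|d|]\to0$ uniformly on bounded sets as $\sigma\to0$;
\item[(iv)] $\Pi(0,b)\le b(\sigma+\I)$.
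\end{enumerate}
\end{lemma}
\begin{proof}
The Poisson integral of $\log|\cdot-w_0|$ at $w$ is the larger of the values of this function at $w$ and at the mirror image of $w$ in the line. Hence $\log|p|\le P_a[\log|p|]$ for every nonzero polynomial $p$. The function $U$ is the supremum of $\log|p|$ over $p=d$ and $p=c^\top N\theta$, with $c\in\C^\circ$ and $\theta$ a complex unit vector. This proves (i). Integrating (i) over $\re w=a'$ and using the semigroup property of the Poisson kernel gives (ii). The mirror formula applied to $d(w)=\prod_j(1-\lambda_jw)$ gives (iii). For (iv), combine (iii) with $\ell\le\frac12\log(1+\gamma^2)$, $b/(b^2+y^2)\le b/y^2$, and the substitution $\omega=-1/y$.
\end{proof}

Let $R>0$ and $a=1/(2R)$. The line $\re w=\pm a$ corresponds to the circle $\Gamma_\pm=\{|z\mp R|=R\}$. The half-plane containing $w=0$ corresponds to the exterior of the circle, and $\Pi(\pm a,a)$ is the mean of $U$ with respect to arc length. On both circles, $|z|^2=2R|\re z|$.

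\begin{lemma}\label{lem:filter}
Fix a sign and let $K=\exp\Pi(\pm a,a)$. There is a scalar function $S$ with $S(\bar z)=\overline{S(z)}$ such that $S$ and $SG$ are analytic outside $\Gamma_\pm$, including at infinity, and satisfy there
\[
S(\infty)=1,\qquad |S|\le K,\qquad\nc{SG}\le K .
\]
\end{lemma}
\begin{proof}
On the half-plane containing $w=0$, let $\Phi$ be the analytic function with $\log|\Phi|=P_{\pm a}[U]$ and $\Phi(0)=K$. Put $S=Kd/\Phi$, so that $SG=KN/\Phi$. The bounds follow from Lemma~\ref{lem:poisson}(i), and the symmetry from $U(\bar w)=U(w)$.
\end{proof}

We will also need an inversion formula. Suppose that $\phi$ is analytic outside $\Gamma_-$, is bounded near $\Gamma_-$, and has at most a pole at infinity. By its Laurent expansion about $-R$, the function $\phi$ minus its polynomial part is the Laplace transform of
\begin{equation}\label{eq:inv}
t\mapsto\frac1{2\pi i}\oint_{\Gamma_-}e^{zt}\phi(z)\,dz ,
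\end{equation}
where the integrand uses the almost everywhere boundary values of $\phi$.

\section{Analysis of the Recovery Deadline}\label{sec:analysis}

We first construct a safe policy and prove a matching impossibility result. We then treat closely spaced attacks and budgets. Finally, we find the exact constant in a limiting regime.

\subsection{Matching Sufficient and Necessary Conditions}

Define, with $G$ and $\gamma$ evaluated at $i\omega$,
\begin{equation}\label{eq:W}
W=\frac1{2\pi}\int_\R\frac{GG^*}{1+\gamma^2}\,d\omega,\qquad
Y=\frac1{2\pi}\int_\R\frac{\re G^\top}{1+\gamma^2}\,d\omega-\frac12B^\top .
\end{equation}
The matrix $W$ is real, and it is positive definite by controllability.

\begin{theorem}\label{thm:suff}
If $\kappa^2\beta T<2\log2-1$, then $T$ is tolerable. For $x_0=0$ and sufficiently large $\tau$, the feedback $v=YW^{-1}x$ is admissible and keeps the state in the ellipsoid $\{\beta x^\top W^{-1}x\le1\}$, which lies in $\C$.
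\end{theorem}
\begin{proof}
We first express $W$ and $Y$ through a recovery trajectory, and then check the barrier conditions.

\emph{Step 1.} For $\re z>0$ let
\[
S(z)=\exp\Bigl(-\frac1{2\pi}\int_\R\frac{\log(1+\gamma(i\omega)^2)}{z-i\omega}\,d\omega\Bigr)\prod_{\re\lambda_j>0}\frac{z-\lambda_j}{z+\bar\lambda_j}.
\]
Then $|S|\le1$, the boundary values satisfy $|S|^2=1/(1+\gamma^2)$, and $s(1-S(s))\to\beta$ as $s\to+\infty$. Poisson's formula for $1-\re S\ge0$ and monotone convergence give $\frac1\pi\int(1-\re S)\,d\omega=\beta$. Since $2(1-\re S)=|S-1|^2+1-|S|^2$, we obtain
\begin{equation}\label{eq:energy}
\frac1{2\pi}\int_\R\bigl(|S-1|^2+\gamma^2|S|^2\bigr)d\omega=\beta .
\end{equation}
The product in $S$ cancels the poles of $G$ in $\re z>0$. Thus $S-1$ and $SG$ belong to the Smirnov class and have square integrable boundary values, so they lie in the Hardy space $H^2$ \cite[Ch.~II]{garnett}. They are therefore the transforms of real functions $k,X\in L^2(0,\infty)$.

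The identity $(zI-A)SG=B+B(S-1)$ gives $\dot X=AX+Bk$ and $X(0)=B$. Since $X,\dot X\in L^2$, we have $X(t)\to0$. Parseval's identity gives $W=\int XX^\top dt$. It also gives $Y=\int kX^\top dt$, because Fourier inversion at the jump $t=0$ yields $\frac1{2\pi}\int\re(SG)\,d\omega=B/2$. Integrating $\frac d{dt}(XX^\top)$, we find
\begin{equation}\label{eq:lyap}
AW+WA^\top+BY+Y^\top B^\top=-BB^\top .
\end{equation}

\emph{Step 2.} Let $F=YW^{-1}$ and $r=(\beta x^\top W^{-1}x)^{1/2}$. By \eqref{eq:energy}, $c^\top Wc\le\beta$ for $c\in\C^\circ$, and $\|k\|_2^2\le\beta$. The Cauchy--Schwarz inequality then gives
\[
\nc{x}\le r,\qquad |Fx|=\Bigl|\int kX^\top W^{-1}x\,dt\Bigr|\le r .
\]
With $p=B^\top W^{-1}x$, Eqn.~\eqref{eq:lyap} gives $\frac d{dt}r^2=\beta\bigl(2p^\top(v-Fx)-|p|^2\bigr)$.

During an attack this derivative is at most $\beta|v-Fx|^2\le\beta\kappa^2(1+r)^2$. Since $\int_0^12r(1+r)^{-2}dr=2\log2-1$, there is $r_0>0$ such that an attack starting in $\{r\le r_0\}$ stays in $\{r<1\}$. Under $v=Fx$, the value of $r$ does not increase, so $|v|\le1$. By \eqref{eq:lyap} and controllability, $A+BF$ is Hurwitz. The feedback therefore brings $\{r\le1\}$ into $\{r\le r_0\}$ within some time $\tau$. Induction over the attacks completes the proof.
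\end{proof}

The converse has one obstacle. A safe trajectory is only known to be bounded, so its transform obeys no useful bound on the imaginary axis. We therefore estimate the gain on $\Gamma_+$, and carry the estimate to the axis through the \emph{exterior} of that circle.

\begin{theorem}\label{thm:nec}
If $T$ is tolerable, then $\beta T\le C\max\{1,\sigma T\}$. Here $C=42$ in the basic case, and $C=1700\,m^6\kappa^4$ in general.
\end{theorem}
\begin{proof}
Shorter attacks are also tolerable, so we may assume $\sigma T\le1$. Put $R=3m^4\kappa^2/T$ and $a=1/(2R)$. The proof has three steps.

\emph{Step 1: a pointwise bound.} Let $e_i$ be the $i$th unit vector. The adversary applies $v=e_i$ or $v=-e_i$ on $[0,T]$ and never attacks again. Let $(\psi_i,\xi_i)$ be half the difference of the two resulting input-state pairs. It solves $\dot\xi_i=A\xi_i+B\psi_i$ with $\xi_i(0)=0$. Moreover, $\psi_i=e_i$ on $[0,T]$, while $|\psi_i|\le\kappa$ and $\nc{\xi_i}\le1$ at all times.

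For $\re z>0$, let $\Psi$ be the matrix with columns $\Psi_i=z\hat\psi_i(z)$, regarded as a function of $w$. Put $q=|z|/\re z=|w|/\re w$. Since $G\Psi_i=z\hat\xi_i$ away from the poles,
\begin{equation}\label{eq:cols}
\nc{G\Psi_i}\le q,\qquad|\Psi_i|\le\kappa q,\qquad|\Psi_i-e_i|\le2\kappa q\,e^{-T\re z}.
\end{equation}
Let $p=1+2\kappa qe^{-T\re z}$. By Hadamard's inequality, $|\det\Psi|\le\kappa qp^{m-1}$, and each row of $\operatorname{adj}\Psi$ has length at most $p^{m-1}$. Using $G\det\Psi=(G\Psi)\operatorname{adj}\Psi$, we get
\begin{equation}\label{eq:point}
e^{\ell}\,|\det\Psi|\le m\kappa\,q\,p^{m-1}.
\end{equation}

\emph{Step 2: the mean over $\Gamma_+$.} The function $w^{-m}\det\Psi$ is bounded and analytic on $\re w\ge a$. Hence the mean of $\log|\det\Psi|$ is at least its value at $z=R$. By \eqref{eq:cols}, at that point
\[
|\det\Psi|\ge1-2m^{3/2}\kappa e^{-RT}\ge1-2e^{-3}.
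\]
On $\Gamma_+$ we have $q=2R/|z|$, so the mean of $\log q$ is $\log2$. Write $z=R(1-e^{i\pi s})$ with $|s|\le1$. Then $q\le1/|s|$ and $\re z\ge2Rs^2$. Since $\log(1+y)\le\sqrt y$, the mean of $\log p$ is at most
\[
\sqrt{2\kappa}\int_0^\infty s^{-1/2}e^{-RTs^2}ds\le1.82\sqrt{2\kappa}\,(RT)^{-1/4}\le\frac2m .
\]
By Lemma~\ref{lem:poisson}(iii), the mean of $\log|d|$ is at most $\sigma/R\le1/3$. Averaging the logarithm of \eqref{eq:point} now gives
\[
K:=\exp\Pi(a,a)\le\frac{2e^{1/3}}{1-2e^{-3}}\,m\kappa\,e^{2(m-1)/m}.
\]
Thus $K\le3.1$ in the basic case, and $K\le23m\kappa$ in general.

\emph{Step 3: transfer to the imaginary axis.} Take $S$ from Lemma~\ref{lem:filter} for $\Gamma_+$. Both $S-1$ and $SG$ vanish at infinity. Schwarz's lemma gives, outside $\Gamma_+$,
\[
|S-1|\le\frac{(K+1)R}{|z-R|},\qquad\gamma|S|\le\frac{KR}{|z-R|}.
\]
The left half-plane lies outside $\Gamma_+$. There the function $h=\log|S|+1-\re S$ is subharmonic and bounded above, and $h=O(|z|^{-2})$ at infinity. It is integrable on the axis, since $S$ is bounded, analytic and not identically zero. For $s>0$,
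\[
s\,h(-s)\le\frac1\pi\int_\R\frac{s^2}{s^2+\omega^2}\,h(i\omega)\,d\omega .
\]
Letting $s\to\infty$ shows that $\int h(i\omega)\,d\omega\ge0$. The inequality $\log y\le y-1$ with $y=|S|^2(1+\gamma^2)$ reads
\[
\log(1+\gamma^2)\le|S-1|^2+\gamma^2|S|^2-2h .
\]
Integrating over the axis, we obtain $\I\le\frac R2\bigl((K+1)^2+K^2\bigr)$. Therefore
\[
\beta T\le2+3m^4\kappa^2\bigl(K^2+K+\tfrac12\bigr),
\]
which gives both values of $C$.
\end{proof}

Since $42/110<2\log2-1$, the two theorems bound the conservatism of quadratic certificates.

\begin{corollary}\label{cor:complete}
In the basic case, suppose that $\sigma T\le1$ and that some policy tolerates $T$. Then the linear feedback and quadratic barrier given by \eqref{eq:W} certify that $T/110$ is tolerable. For general $m$ and $\kappa$, the same holds with $110$ replaced by $3\kappa^2C$.
\end{corollary}

\subsection{Closely Spaced Attacks and Budgets}

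Theorem~\ref{thm:suff} does not bound $\tau$. A filter on the opposite circle $\Gamma_-$ yields a policy for which a short gap is enough.

\begin{theorem}\label{thm:rep}
Let $\theta=17(\sigma+\I)T$ and suppose that $(1+\kappa)\theta<1$. If
\[
\tau\ge\tau_0:=\frac{\kappa T}{1-(1+\kappa)\theta},
\]
then some policy, started from $x_0=0$, keeps $x_t\in\C$ at all times. It also ensures $\int\nc{x_t}\,dt\le T+\tau_0+11(1+\kappa)T$ over every attack cycle.
\end{theorem}
\begin{proof}
\emph{Step 1: the kernels.} Let $R=\sigma+\I$ and $a=1/(2R)$. Lemma~\ref{lem:poisson} gives $\Pi(-a,a)\le\Pi(0,2a)\le1$. So the filter $S$ of Lemma~\ref{lem:filter} for $\Gamma_-$ has $K\le e$. Put
\begin{equation}\label{eq:Q}
Q(z)=S(z)\,z^3/(z+R)^3 .
\end{equation}
On $\Gamma_-$, both $|zQ|$ and $\nc{zQG}$ are at most $K|z|^4/R^3$. The mean of $|z|^2$ on $\Gamma_-$ is $2R^2$, and $|\re z|=|z|^2/(2R)$. For $\phi=zQ$ and $\phi=zQG$, the norm of the function \eqref{eq:inv} therefore has integral and first moment at most
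\[
\frac K{2\pi R^3}\oint\frac{|z|^4}{|\re z|}\,|dz|=4KR,\qquad\frac K{2\pi R^3}\oint\frac{|z|^4}{|\re z|^2}\,|dz|=4K ,
\]
respectively. By Cauchy's estimate, the coefficients of $1/z$ in $S$ and $SG$ have norm at most $KR$.

It follows that $z(Q-1)$ is the transform of a real measure $\rho$ on $[0,\infty)$ with total variation at most $(3+5K)R\le17R$. Likewise, $zQG$ is the transform of a matrix measure $\chi$. In the norm $\nc{\cdot}$, it has total variation at most $5KR\le14R$ and first moment at most $11$.

\emph{Step 2: the policy.} Define $y$ by $\dot y=v-\rho*y$ and $y_0=0$, where $v$ is the input actually applied. Then $\hat v=zQ\hat y$, so $x=\chi*y$. Put $\bar y=\kappa T/(1-\theta)$ and $\epsilon=17R\bar y$. The hypothesis gives $\epsilon<1$ and $\bar y\le(1+\kappa)T$. Between attacks, apply
\[
v=\rho*y-(1-\epsilon)\,y/|y|,
\]
where the last term is zero if $y=0$. Then $|y|$ decreases at rate $1-\epsilon$ until it reaches zero, and stays there. This input satisfies $|v|\le1$ as long as $|y|$ has never exceeded $\bar y$.

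Suppose that an attack starts with $y=0$, and that $|y|\le\bar y$ so far. Let $M$ be the maximum of $|y|$ up to the end of this attack. If $M>\bar y$, the maximum is attained during the attack, so $M\le T(\kappa+17RM)$. This gives $M\le\bar y$, a contradiction. After the attack, $y$ returns to zero within $\bar y/(1-\epsilon)=\tau_0$. By induction, $|y|\le\bar y$ at all times, and $\nc{x}\le14R\bar y<1$.

The first $T+\tau_0$ time units of a cycle contribute at most $T+\tau_0$ to the integral. For the rest of the cycle $y=0$, so the first moment of $\chi$ bounds the remaining contribution by $11\bar y$.
\end{proof}

\begin{remark}
This policy uses past inputs, which a restart may erase. For keeping $x_t\in\C$, that memory is unnecessary. For each state that can occur at a restoration, fix one history leading to it, and apply the input prescribed for that history. By time invariance, every stretch from one restoration to the next is then part of a safe run of the original policy. The controller needs only the state measured at restoration and a clock.
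\end{remark}

We can now treat the budget constraint of \cite{niu}.

\begin{corollary}\label{cor:budget}
There are constants $c_1,c_2>0$, depending only on $m$ and $\kappa$, with the following property. For $D\ge0$, let $Z=T\bigl(\sigma+\I((1+D/T)\C)\bigr)$.
\begin{enumerate}
\item[(i)] If $Z\le c_1$, then $(T,2\kappa T)$ is tolerable with budget $D$.
\item[(ii)] If $\sigma T\le1$ and $Z>c_2$, then $(T,\tau)$ is not tolerable with budget $D$ for any $\tau$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), let $\C'=(1+D/T)\C/(50\kappa)$. By \eqref{eq:scale}, for small $c_1$ Theorem~\ref{thm:rep} applies to $\C'$ with $(1+\kappa)\theta\le1/2$. Then $\tau_0\le2\kappa T$, and $\int\|x_t\|_{\C'}\,dt\le25\kappa T$ over each cycle. If $D\le T$, then $\C'\subset\C$ and the cost is zero. Otherwise the cost is at most $(T+D)/2\le D$.

For (ii), suppose that the budget can be met. In the proof of Theorem~\ref{thm:nec} we now have $\int_0^\infty(\nc{\xi_i}-1)^+dt\le D$. Hence $\nc{G\Psi_i}\le q+|z|D\le(1+2RD)q$ on $\Gamma_+$. The rest of that proof applies to the set $(1+2RD)\C$ and gives $T\I((1+2RD)\C)\le C$. Since $1+2RD\le6m^4\kappa^2(1+D/T)$, Eqn.~\eqref{eq:scale} bounds $Z$.
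\end{proof}

\subsection{The Limiting Constant}

The gap between Theorems~\ref{thm:suff} and~\ref{thm:nec} can be closed when the Bode integral comes from very large gains at low frequencies.

\begin{theorem}\label{thm:limit}
Consider a sequence of plants and safety sets in the basic case. Suppose that $\sigma/\beta\to0$ and that, for every $\epsilon>0$,
\begin{equation}\label{eq:low}
\frac1\beta\int_{|\omega|>\epsilon\beta}\log\bigl(1+\gamma(i\omega)^2\bigr)\,d\omega\to0 .
\end{equation}
Then $\beta T^*\to\pi^2/4$.
\end{theorem}

The constant comes from the following lemma.

\begin{lemma}\label{lem:logan}
Let $E$ be an odd entire function of exponential type at most one, real and integrable on $\R$. Then $\int_0^\infty E(s)\operatorname{sgn}(\sin s)\,ds=0$ and $\int_0^\pi|E|\le\int_\pi^\infty|E|$.
\end{lemma}
\begin{proof}
By the Paley--Wiener theorem and continuity, the Fourier transform of $E$ vanishes outside $(-1,1)$. The Fourier series of $\operatorname{sgn}(\sin s)$ converges boundedly and has only odd integer frequencies. This proves the identity, which implies the inequality if $E$ has no zero in $(0,\pi)$.

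Otherwise, for $E\not\equiv0$, write $E(s)=(s^2-\alpha)E_1(s)$ with $0<\alpha<\pi^2$. With $E_1$ fixed, $\int_0^\pi|E|-\int_\pi^\infty|E|$ is convex in $\alpha\in[0,\pi^2]$, because the second integral is affine. Moving $\alpha$ to a suitable endpoint does not decrease it and preserves the hypotheses. Finitely many such moves remove all zeros in $(0,\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Rescale time so that $\beta=1$. Then $\sigma\to0$ and $\I\to1$. We suppress the sequence index.

\emph{Step 1: the limit of the Poisson integrals.} By Lemma~\ref{lem:poisson} and Harnack's inequality for $P_{\pm1}[\ell]\ge0$, the functions $U$ are uniformly bounded above on compact sets. So the polynomials $c^\top N$, $c\in\C^\circ$, form a normal family. Since $d\to1$ locally uniformly, \eqref{eq:low} forces each of their limits along the sequence to vanish on the imaginary axis. Thus $\gamma(1/w)\to0$ locally uniformly, and $\ell$ eventually vanishes on any given compact set.

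Let $\mu_a=\frac1\pi\int\ell(a+iy)y^{-2}dy$. The support of the integrand escapes to infinity, so
\[
P_a[\ell](w)=(1+o(1))\,|\re w-a|\,\mu_a
\]
locally uniformly off the line. The difference between $\frac12\log(1+\gamma^2)$ and $\ell$ is bounded, so \eqref{eq:low} gives $\mu_0\to1$. Apply Lemma~\ref{lem:poisson}(ii) to the lines $\re w=0$ and $\re w=a$ in both orders, and let $b\to\infty$. This shows that $\mu_a\to1$. Hence, for every $a$,
\begin{equation}\label{eq:limP}
P_a[\ell](w)\to|\re w-a|,\qquad P_a[U](w)\to|\re w-a| .
\end{equation}

\emph{Step 2: the upper bound.} Suppose that some $T\in(\pi^2/4,\pi^2)$ is tolerable along a subsequence. Let $\psi$ be a weak-$*$ limit of the inputs $\psi_1$ from the proof of Theorem~\ref{thm:nec}. Then $|\psi|\le1$ and $\psi=1$ on $[0,T]$. Take Poisson integrals of the logarithm of \eqref{eq:point} over $\re w=1$ and use \eqref{eq:limP}. The function $\Psi_\infty(w)=w^{-1}\hat\psi(1/w)$ then satisfies
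\[
|\Psi_\infty(w)|\le|w|\,e^{1-\re w},\qquad\re w\ge1 .
\]
The Bessel functions obey $t^{-j/2}J_j(2\sqrt t)=\frac1{2\pi i}\int_{\re w=1}e^{w-t/w}w^{-j-1}dw$. For integers $j\ge3$, Fubini's theorem and a shift of the contour to the right give
\[
\int_0^\infty\psi(t)\,t^{-j/2}J_j(2\sqrt t)\,dt=\frac1{2\pi i}\int_{\re w=1}e^w\Psi_\infty(w)w^{-j}dw=0 .
\]
Up to a constant, $s^{-j}J_j(s)$ is the Fourier transform of $(1-\zeta^2)^{j-1/2}$ on $[-1,1]$. For $j\ge3$ these powers span a dense subspace of the even functions in the Sobolev space $W_0^{2,2}(-1,1)$. Indeed, an even test function divided by $(1-\zeta^2)^{5/2}$ can be approximated in $C^2$ by even polynomials. By the Cauchy--Schwarz inequality, convergence in this Sobolev space implies convergence of the Fourier transforms in $L^1(|s|\,ds)$.

The function $1+\cos\pi\zeta$ lies in that space. Its transform is $2\pi^2E_0(s)/s$, where $E_0(s)=\sin s/(\pi^2-s^2)$. Substituting $t=s^2/4$, we conclude that
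\[
\int_0^\infty\psi(s^2/4)E_0(s)\,ds=0 .
\]
However, $E_0>0$ on $(0,2\pi)$, and the identity in Lemma~\ref{lem:logan} gives $\int_0^\pi E_0=\int_\pi^\infty|E_0|$. Since $\pi<2\sqrt T<2\pi$, the integral above is positive. This is a contradiction.

\emph{Step 3: the lower bound.} Suppose that some $T<\pi^2/4$ is not tolerable along a subsequence. Let $\mathcal Z$ be the set of states that can be steered to $0$ in finite time without leaving $\C$. It is a symmetric convex neighborhood of $0$. If its interior contained the compact set reachable from $0$ within time $T$, that set would lie in the convex hull of finitely many points of $\mathcal Z$. There would then be a common return time $\tau$, and $T$ would be tolerable. By separation, there is thus a vector $\eta$ with
\[
\sup_{x\in\mathcal Z}|\eta^\top x|\le\int_0^T|\eta^\top e^{A(T-t)}B|\,dt=1 .
\]
Every continuous input-state pair on $[T,\infty)$ that tends to zero therefore satisfies $|\eta^\top x_T|\le\max\{\sup|v|,\sup\nc{x}\}$. The Hahn--Banach and Riesz theorems give a measure $\nu'$ on $[T,\infty)$, of total variation at most one, with $|\eta^\top x_T+\int v\,d\nu'|\le\sup\nc{x}$ for all such pairs. Let $\nu$ be $\nu'$ plus the measure $\eta^\top e^{A(T-t)}B\,dt$ on $[0,T]$. Then
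\begin{equation}\label{eq:dual}
\Bigl|\int v\,d\nu\Bigr|\le\sup_t\nc{x_t}
\end{equation}
for every continuous pair on $[0,\infty)$ that has $x_0=0$ and tends to zero.

Take $S$ from Lemma~\ref{lem:filter} for $\Gamma_-$ with $R=1$, and define $Q$ by \eqref{eq:Q}. By \eqref{eq:limP}, $K$ stays bounded and $Q\to Q_\infty=e^{-1/z}z^3/(z+1)^3$ outside $\Gamma_-$. Let $k$ and $X$ be the inverse transforms of $Q-1$ and $QG$. By \eqref{eq:inv}, both vanish at infinity. The functions $k$ have a common bounded and integrable majorant and converge pointwise, hence in $L^1$, to the inverse transform $k_\infty$ of $Q_\infty-1$. On $\Gamma_-$ we have $\nc{QG}\le8K\min\{1,\gamma\}$, so $\sup_t\nc{X(t)}\to0$ by Step~1.

Apply \eqref{eq:dual} to $v=\phi+k*\phi$ and $x=X*\phi$, with $\phi$ continuous and compactly supported. The right side is $o(1)\|\phi\|_1$. It follows that $\nu$ has a density $\varphi$ satisfying, uniformly for almost all $s>0$,
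\begin{equation}\label{eq:phi}
\varphi(s)+\int_0^\infty k(t)\varphi(s+t)\,dt=o(1),\qquad\int_0^T|\varphi|=1\ge\int_T^\infty|\varphi| .
\end{equation}
These densities are uniformly bounded, so a subsequence converges weak-$*$ to some $\varphi_\infty$. The first relation upgrades this to convergence almost everywhere. Hence $\varphi_\infty$ satisfies \eqref{eq:phi} with $k_\infty$ in place of $k$ and zero error.

Extend $\varphi_\infty$ by zero. The left side of the first relation is then an integrable function supported in $s\le0$. So $\hat\varphi_\infty(z)Q_\infty(-z)$ extends from the imaginary axis to a bounded analytic function on $\re z<0$. Consequently, $\hat\varphi_\infty$ continues analytically to all $z\ne0$, vanishes at infinity, and is $O(|z|^{-3}e^{1/|z|})$ near $0$. Inverting on the circle $|z|=|t|^{-1/2}$ shows that $\varphi_\infty$ agrees on $t>0$ with an entire function of size $O(|t|e^{2\sqrt{|t|}})$ for large $|t|$.

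Now $E(s)=s\varphi_\infty(s^2/4)$ is nonzero and satisfies the hypotheses of Lemma~\ref{lem:logan}. By \eqref{eq:phi} and $2\sqrt T<\pi$, we have $\int_0^\pi|E|>\int_\pi^\infty|E|$. This contradicts the lemma.
\end{proof}

\begin{remark}\label{rem:unb}
Theorems~\ref{thm:suff}, \ref{thm:nec} and~\ref{thm:limit} also hold if $\C\ne\R^n$ is closed but unbounded. The impossibility proofs do not use boundedness. For the other direction, intersect $\C$ with a large ball. By dominated convergence, this changes $\log(1+\gamma^2)$ arbitrarily little in $L^1$.
\end{remark}

\section{Case Studies}\label{sec:cases}

We examine three scenarios in the basic case. The first two use the chain $\dot x^{(1)}=v$, $\dot x^{(j)}=x^{(j-1)}$ for $2\le j\le n$. It has $\sigma=0$, so the time-scale hypothesis holds for every $T$.

\emph{\underline{Scenario I: One position limit.}} Let $\C=\{|x^{(n)}|\le1\}$, as allowed by Remark~\ref{rem:unb}. Then $\gamma(i\omega)=|\omega|^{-n}$ and $\beta=1/\sin(\pi/2n)$. For $n=1$ and $n=2$, a direct calculation gives $T^*=1$, so $\beta T^*$ equals $1$ and $\sqrt2$. As $n\to\infty$, Theorem~\ref{thm:limit} gives $T^*\sim\pi^3/(8n)$.

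\emph{\underline{Scenario II: A limit on every state.}} Let $\C=\{|x^{(j)}|\le M_j,\ 1\le j\le n\}$ and $M_0=1$. Suppose that the rates $r_j=M_{j-1}/M_j$ are nonincreasing. Then
\[
\prod_j\max\{1,r_j^2/\omega^2\}\le1+\gamma(i\omega)^2\le\prod_j(1+r_j^2/\omega^2).
\]
Integrating the logarithms gives $\frac2\pi\sum_jr_j\le\beta\le\sum_jr_j$, and hence
\[
\frac{0.38}{\sum_jr_j}\le T^*\le\frac{66}{\sum_jr_j}.
\]
Thus the rates of the limits add. The same sum appears in the Denjoy--Carleman theorem \cite{koosis}.

For $M_j=j!$, each limit taken alone has $\beta=(j!)^{-1/j}/\sin(\pi/2j)\le e$, and so a deadline above $0.14$. All $n$ limits together have $\beta=\frac2\pi\log n+O(1)$, and Theorem~\ref{thm:limit} gives $T^*\sim\pi^3/(8\log n)$. Checking the constraints one at a time can therefore overestimate the deadline by an unbounded factor.

\emph{\underline{Scenario III: No time-scale separation.}} Let $n=2M-1$. Let $l_j(t)=e^{-t/2}L_j(t)$ be the orthonormal Laguerre functions, and put $\phi=M^{-1/2}\sum_{j=0}^{M-1}l_j$. Choose a controllable plant with all $n$ poles at $-1$ and an output $c^\top x$ whose impulse response is $\phi^2$. Let $\C=\{|c^\top x|\le1\}$. Since $\int\phi^2=1$, no input can leave $\C$ from the origin, and $T^*=\infty$.

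The standard bounds $|l_j|\le1$ and $|l_j'|\le j+\frac12$ give $\phi(t)\ge\sqrt M(1-Mt/2)$. Since $\gamma\le1$ on the axis, $\beta\ge(\log2)\int\phi^4\ge\frac25M\log2>\sigma/8$. So the term $\sigma T$ in Theorem~\ref{thm:nec} is necessary up to a constant, and $\sigma$ cannot be replaced by the spectral radius. By contrast, the Boeing 747 model in \cite{niu} has $\sigma\approx2.5\,\mathrm{s}^{-1}$ and $T\le0.3\,\mathrm{s}$, so it satisfies $\sigma T\le1$.

\section{Conclusion}\label{sec:conc}

We asked how quickly a cyber resilient architecture must recover in order to protect a given plant and safety set. Under Assumption~\ref{as} and time-scale separation, the answer is the reciprocal of the rate $\beta$, up to factors independent of the order of the plant and the number of constraints. In that regime, the quadratic barrier \eqref{eq:W} is optimal up to such a factor, and a budget acts as an enlargement of the safety set. We also found the limiting constant $\pi^2/4$ for single-input linear plants whose Bode integral concentrates at low frequency. The best constants at finite order, the true dependence on the number of actuators, and the case of nonconvex safety sets remain open.

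\end{document}
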